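# Nearly Width-Free Confidence Bounds for Diametrical Risk Minimization with Arbitrary Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diametrical risk minimization (DRM) gives confidence bounds for nonconvex stochastic optimization without a Lipschitz constant. For a Euclidean ball of weights, however, the known bounds of this kind grow polynomially with the size of the model. We study dense feedforward networks of depth $L$ whose inputs and hidden vectors have norm between $1$ and $B$. Let $\kappa$ be the radius of the weight ball divided by the perturbation radius.

(i) For arbitrary activation functions, continuous or not, we prove upper confidence bounds whose complexity term, for a scalar output, is $L\kappa^4$ times a polylogarithm of the width, the sample size, $\kappa$ and $\ln B$. The cost may be any nonnegative function of the output with a bounded $p$th moment. The bounds use the per-example diametrical risk, which vanishes exactly when the usual one does.

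(ii) For tanh or sign activations and $\log^2\kappa\le L\le\kappa^{2-\epsilon}$, every learner needs $L\kappa^{4-o(1)}$ samples in the worst case.

For these classifiers, at polynomial width and input norm, the worst sample complexity over all depths is therefore $\kappa^{6+o(1)}$, and DRM attains it.

## 1. Introduction

We consider the training of a feedforward network as a stochastic optimization (SO) problem,

$$\underset{\theta\in\mathcal X}{\text{minimize}}\ F(\theta):=\mathbb E[f(\theta,\xi)],\qquad \mathcal X:=\{\theta\in\mathbb R^d:\|\theta\|\le R\}.\tag{1}$$

Here $\theta$ lists the weights, $\xi$ is a random example, and $f\ge0$ is a cost. Let $F^*$ be the optimal value. Given an i.i.d. sample $\xi_1,\dots,\xi_N$, we seek non-asymptotic upper confidence bounds on $F^*$ and on the expected cost of the trained network.

DRM (Norton & Royset, 2023) minimizes the largest empirical cost within a distance $\gamma\in(0,R]$ of $\theta$. Its per-example form is

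$$D_N(\theta):=\frac1N\sum_{j=1}^Nf_\gamma(\theta,\xi_j),\qquad f_\gamma(\theta,\xi):=\sup_{\|v\|\le\gamma}f(\theta+v,\xi).\tag{2}$$

The usual diametrical risk, in which all examples share one perturbation, is at most $D_N(\theta)$. The two vanish together, so "zero diametrical risk" is unambiguous. Put $\kappa:=R/\gamma$.

Tong, Liu & Royset (2025) showed that DRM yields confidence bounds with no Lipschitz constant. They also allowed heavy tails when the diametrical risk is zero, as is expected of over-parameterized classifiers. Two limitations remain.

- For the ball in (1), their complexity term has order at least $d\kappa^2$. It is uninformative when $d>N$, which is the over-parameterized regime.
- The bounds tailored to networks that we know of either grow polynomially with the width or require regular activations.

**Main Research Question:** *Does a small diametrical risk certify a very wide network when no regularity is assumed of its activations or its cost? If so, how many samples does this take?*

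We answer it for dense networks with $L$ layers, hidden widths at most $m$, and $n_L$ outputs. Inputs and hidden vectors are assumed to have norm between $1$ and $B$. Define

$$\Gamma:=C\,(L\kappa^4+n_L\kappa^2)\,\big(\ln(4\kappa mN)+\ln\ln(4B)\big)^7,\qquad \Delta:=\frac{\Gamma+\ln(1/\alpha)}N,\tag{3}$$

where $C$ is a universal constant and $\alpha\in(0,1)$ is the significance level.

*Main result 1* (Theorem 4.1). Given $2N$ inputs, $\mathcal X$ splits into at most $e^\Gamma$ classes. On each of these inputs, any network in a class can reproduce the output of any other by a weight perturbation of norm at most $\gamma$. The activations are arbitrary.

*Main result 2* (Theorem 4.2). Suppose that $\mathbb E f(\theta,\xi)^p\le\sigma^p$ on $\mathcal X$ for some $p\in(1,2]$. Then, with probability at least $1-\alpha$,

$$F^*\le F(\theta)\le D_N(\theta)+2\sigma\Delta^{1-1/p}\qquad\text{for all }\theta\in\mathcal X.$$

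With the same confidence, every classifier with zero diametrical risk has error at most $4\Delta$.

*Main result 3* (Theorem 4.4). For sigmoidal activations such as tanh and sign, and for $\log^2\kappa\le L\le\kappa^{2-\epsilon}$, the term $L\kappa^4$ is optimal up to a factor $\kappa^{o(1)}$. This holds for every learning method. At polynomial width and input norm, the worst case over all depths is $\kappa^{6+o(1)}$ (Corollary 4.5).

### 1.1. Organizations

Section 2 reviews related work, and Section 3 states the model. Section 4 gives the theorems, and Section 5 concludes. The proofs are in Sections A–D.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\log$ for the binary logarithm. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. Suprema under expectations are assumed measurable.

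A *record of length $\ell$* takes at most $e^\ell$ values. To record a vector *to accuracy* $\rho$ is to record its cell in a fixed partition into cells of diameter at most $\rho$. For a vector of norm at most $2$ in $\mathbb R^n$ and $\rho\le 1$, length $n\ln(C/\rho)$ suffices.

## 2. Related Work

The link between flat minima and generalization goes back to Hochreiter & Schmidhuber (1997). Norton & Royset (2023) and Tong et al. (2025) analyze DRM through a $\gamma$-net of $\mathcal X$. Foret et al. (2021) introduced the same objective as sharpness-aware minimization, with a bound that also depends polynomially on $d$. In their terminology, (2) is sharpness with batch size one. Sun & Lin (2026) analyze that algorithm on shallow interpolating networks.

The closest result is that of Wei & Ma (2020). Their all-layer margin, with perturbations placed after the linear layers, is the distance in weight space to a misclassification of one example. Their approach permits general activations. For the ball in (1) it gives a sample size of order $Lm\kappa^2$ up to logarithms, where $m$ is the largest layer dimension. We replace $m$ by $\kappa^2$. Our lower bound shows that both bounds are nearly attained at width about $\kappa^2$.

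Norm-based bounds (Bartlett et al., 2017; Golowich et al., 2018) need Lipschitz activations and contain a product of layer norms. Hsu et al. (2021) sample neurons to obtain a nearly width-free bound at rate $N^{-1/4}$. They assume homogeneous Lipschitz activations, and their bound contains such a product too. Wang et al. (2026) compress networks with analytic activations to a width that is exponential in the effective input dimension.

Our proofs borrow several ideas.

- The upper bound uses multilevel Monte Carlo (Giles, 2008), terminal embeddings (Mahabadi et al., 2018; Narayanan & Nelson, 2019), and rounding of Shapley–Folkman type (Starr, 1969).
- The lower bound uses bundles of redundant wires (von Neumann, 1956), product codes (Elias, 1954), and hazard-free formulas (Huffman, 1957).
- Gál & Szegedy (1995) studied circuits with adversarial faults, and Gupta & Zhang (2023) studied decoding a corrupted stream in small memory.

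## 3. Assumptions and Preliminaries

A network has weights $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{n_l\times n_{l-1}}$ and $L\ge2$. On an input $x$ it computes

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_{l,k}=\varphi_{l,k}(z_{l,k})\quad(l<L),\qquad \mathrm{net}_\theta(x)=z_L.$$

The activations $\varphi_{l,k}:\mathbb R\to\mathbb R$ are fixed but arbitrary, and they may differ between neurons. The hidden widths $n_1,\dots,n_{L-1}$ are at most $m$. The input dimension $n_0$ is unrestricted. Biases are represented by an input coordinate equal to $1$ and a neuron with $\varphi\equiv1$ in each hidden layer.

**Assumption 3.1.** The example $\xi$ contains an input $x$, and $f(\theta,\xi)=\ell(\mathrm{net}_\theta(x),\xi)$ for some function $\ell\ge0$.

**Assumption 3.2.** For all $\theta\in\mathcal X$, all possible inputs and all $0\le l<L$, we have $1\le\|h_l\|\le B$.

*Remark 3.3.* With biases, the lower bound in Assumption 3.2 is automatic. If the activations are bounded by $1$, then $\|h_l\|\le\sqrt m$ for $l\ge1$. If they grow at most linearly and the inputs are bounded, then $\ln B$ is at most $L$ times a logarithm. Only $\ln\ln B$ enters (3).

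We use the following observation. Let $z'_1,\dots,z'_L$ be any vectors, and let $h'_l$ be the corresponding activations, with $h'_0=x$. Suppose that

$$\|z'_l-W_lh'_{l-1}\|\le t_l\|h'_{l-1}\|\qquad(l=1,\dots,L).\tag{4}$$

Then these vectors form the forward pass of a network whose $l$th matrix is within $t_l$ of $W_l$. To see this, add $(z'_l-W_lh'_{l-1})h'^{\top}_{l-1}/\|h'_{l-1}\|^2$ to $W_l$. Conversely, every such forward pass satisfies (4).

## 4. Non-Asymptotic Confidence Bounds

### 4.1. DRM-Based Bounds for Arbitrary Activations

A $\gamma$-net of $\mathcal X$ supplies one nearby parameter for all inputs at once, and its logarithmic size is of order $d$ or more when $\kappa\ge2$. Letting the perturbation depend on the input reduces this to $\Gamma$.

**Theorem 4.1** (Mutual simulation). *Suppose that Assumption 3.2 holds, and fix $2N$ inputs. Then $\mathcal X$ can be partitioned into at most $e^\Gamma$ classes with the following property. If $\theta$ and $\theta'$ lie in one class and $x$ is one of the inputs, then $\mathrm{net}_\theta(x)=\mathrm{net}_{\theta'+v}(x)$ for some $v$ with $\|v\|\le\gamma$.*

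*Proof.* See Section A. ☐

The main step is Lemma D.2. A record of length about $\kappa^4$ determines what a wide layer can do, up to small perturbations, for all of its inputs at once. The record describes many neurons coarsely and a few neurons finely. The freedom to perturb takes the place of continuity.

**Theorem 4.2** (Nonconvex SO, heavy-tailed). *Under Assumptions 3.1 and 3.2, each of the following holds with probability at least $1-\alpha$.*

*(i) If $\mathbb Ef(\theta,\xi)^p\le\sigma^p$ on $\mathcal X$ for some $p\in(1,2]$, then for all $\theta\in\mathcal X$,*
$$F^*\le F(\theta)\le D_N(\theta)+2\sigma\Delta^{1-1/p}.$$

*(ii) For all $\theta\in\mathcal X$,*
$$\mathrm{Prob}[f(\theta,\xi)>0]\le\frac2N\big|\{j:f_\gamma(\theta,\xi_j)>0\}\big|+4\Delta.$$

*(iii) Suppose that $\mathbb E|f(\theta,\xi)-F(\theta)|^p\le\sigma^p$ on $\mathcal X$ for some $p>1$, and that $(4\Delta)^{1-1/p}\le1/2$. Then every $\theta\in\mathcal X$ with zero diametrical risk satisfies*
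$$0\le F^*\le F(\theta)\le2\sigma(4\Delta)^{1-1/p}.$$

*Proof.* See Section B. ☐

*Remark 4.3.* Part (iii) is the setting of Theorem 4.13 of Tong et al. (2025), specialized to networks. It replaces their complexity term by $\Gamma$, and their rate $N^{-(p-2)/(2p)}$ by $N^{-(p-1)/p}$ up to logarithms. It also bounds the expected cost of the DRM solution itself.

### 4.2. Optimality

We now take binary classification, with $\xi=(x,y)$, $y\in\{\pm1\}$, and $f(\theta,\xi)=\mathbf 1\{y\,\mathrm{net}_\theta(x)\le0\}$. Call a distribution *flat* if some $\theta\in\mathcal X$ has $f_\gamma(\theta,\xi)=0$ almost surely.

Call $\varphi:\mathbb R\to[-1,1]$ *sigmoidal* if $|\varphi(z)-\operatorname{sign}z|\le1/|z|$ for all $z\ne0$. Both tanh and sign are sigmoidal.

**Theorem 4.4** (Lower bound). *Fix a sigmoidal $\varphi$ and $\epsilon\in(0,2)$. Let $\kappa$ be sufficiently large, and let $\log^2\kappa\le L\le\kappa^{2-\epsilon}$. There exist radii $\gamma$ and $R=\kappa\gamma$, a depth-$L$ architecture with activation $\varphi$, biases and hidden widths at most $\kappa^2$, and*

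$$V\ge L\,\kappa^{4-C/\log\log\kappa}$$

*inputs with norms in $[1,\kappa]$, such that the following hold.*

*(i) Every labeling of these inputs is fitted with zero diametrical risk by some $\theta\in\mathcal X$.*

*(ii) Every learner given $N$ examples has expected error at least $\frac18\min\{1,(V-1)/N\}$ on some flat distribution supported on these inputs.*

*(iii) For some distribution on these inputs, $F^*\ge1/2$, and yet $\min_{\mathcal X}D_N\le1/10$ with probability at least $0.9$ when $N=\lfloor V/100\rfloor$.*

*Proof.* See Section C. ☐

Part (iii) shows that the complexity term in Theorem 4.2 is needed even for a bound on $F^*$ alone.

Define the *sample complexity* as the least $N$ for which some learner has expected error at most $1/10$ on every flat distribution.

**Corollary 4.5.** *Fix a sigmoidal activation. Take the worst case over radii with $R/\gamma=\kappa$ and over architectures with biases whose hidden widths and input norms are at most $\kappa^{A}$, for a fixed $A\ge2$. As $\kappa\to\infty$, the sample complexity is $L\kappa^{4+o(1)}$ for $\log^2\kappa\le L\le\kappa^{2-\epsilon}$. Its maximum over all depths is $\kappa^{6+o(1)}$. For $L<\kappa^2$, every DRM solution attains the upper bound.*

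*Proof.* Combine Theorem 4.2(ii) and Theorem 4.4(ii), letting $\epsilon\downarrow0$ for the maximum over depths. It remains to treat $L\ge\kappa^2$. In that case every $\theta\in\mathcal X$ has a layer of norm at most $\gamma$. Setting this layer to zero makes the output constant. A flat distribution therefore has only one label, and one example suffices. ☐

## 5. Conclusions

For dense networks whose hidden norms lie between $1$ and $B$, the per-example diametrical risk gives confidence bounds with no regularity of the activations or the cost. The width enters only through logarithms. For sigmoidal networks, the complexity $L\kappa^4$ is nearly optimal from polylogarithmic depth up to almost the largest depth at which both labels can be fitted.

Several questions are not settled here. We do not prove a matching lower bound for $L<\log^2\kappa$. When the diametrical risk is positive, we need the per-example form (2). We do not treat weight sharing or balls centered away from the origin. The results are statistical, and we give no algorithm for evaluating $f_\gamma$.

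## A. Proof of Theorem 4.1

**Step 1: normalization.** Put $\nu_l:=\max\{1,\lceil L\|W_l\|^2/R^2\rceil\}$ and $R_l:=R\sqrt{\nu_l/L}$. Since $\sum_l\nu_l\le2L$, there are at most $4^L$ lists $(\nu_l)$, and $\sum_lR_l^2\le2R^2$. We record this list.

Divide $W_l$ by $R_l$, and absorb $R_l$ into the activations or, for $l=L$, into the output. Now $\|W_l\|\le1$. Perturbing every normalized matrix by at most $1/(\sqrt2\kappa)$ perturbs the original weights by at most $\gamma$.

Let $\rho:=c/\kappa$ for a small constant $c$, and let $r:=\lceil\rho^{-2}\rceil$. Keeping the $r$ largest singular values, padded with zeros if necessary, gives

$$W_l=P_l\Sigma_lQ_l^\top+E_l,\qquad\|E_l\|_{\rm op}\le\rho,\qquad\|P_l\|_{\rm op},\|Q_l\|_{\rm op}\le1.$$

Put $U_l:=P_l\Sigma_l$ and $V_l:=\Sigma_lQ_l^\top$. Both have Frobenius norm at most $1$.

For neuron $k$ of hidden layer $l$, let $X_k:=(a_k,b_k)\in\mathbb R^{2r}$, where $a_k$ is row $k$ of $U_l$ and $b_k$ is column $k$ of $V_{l+1}$. Call the neuron *heavy* if $\|X_k\|>\rho$, and *light* otherwise. Each layer has at most $2\rho^{-2}$ heavy neurons.

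**Step 2: the classes.** Fix a hidden layer $l$. For $S,H\in\{1,2,4,\dots,2^{\lceil\log B\rceil}\}$ and an integer $\mu$ with $|\mu|\le97$, define

$$y_k(\zeta):=\varphi_{l,k}(\rho S\zeta)/H,\qquad O_k:=\{\zeta:|y_k(\zeta)|\le1\},$$

$$\Phi_k(s,t):=\sup_{\zeta\in O_k}\big[t\,y_k(\zeta)+\mu\,y_k(\zeta)^2-(\zeta-s)^2\big].\tag{10}$$

Set $\Phi_k:=0$ if $O_k$ is empty. Let $\mathcal G$ consist of the lists of functions $g_k(\omega):=\frac{\rho^2}6\Phi_k(\sqrt2\,\omega/\rho)$, indexed by the light neurons. There is one list for each $(S,H,\mu)$.

Two networks are in the same class if they agree in $(\nu_l)$ and in the following records.

1. The diagonal of each $\Sigma_l$, and the matrix $U_L$, to accuracy $\rho$.
2. For each row $a$ of $V_1$: its norm to accuracy $\rho/\sqrt r$, and a vector $w$ that Lemma D.1 assigns to $a/\|a\|$ (to $0$ if $a=0$). Here the lemma is applied once, to the $2N$ normalized inputs, with $\tau=\rho$.
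3. For each hidden layer: the set of heavy neurons, and the matrix of their vectors $X_k$ to accuracy $\rho$.
4. For each hidden layer: the class of $(X_k/\sqrt2)_{k\text{ light}}$ in Lemma D.2, with the family $\mathcal G$ and $\varepsilon=\rho/3$.

Since $|\mathcal G|\le C\ln^2(4B)$, the total length of these records is at most $\Gamma$.

Fix $\theta$ and $\theta'$ in one class, and one of the inputs $x$. Primes refer to $\theta'$. Let $z_l,h_l$ be the forward pass of $\theta$ on $x$. Let $S_l$ be the power of two with $S_l/2<\|h_l\|\le S_l$, and put $u_l:=Q_l^\top h_{l-1}/S_{l-1}$. Then

$$\|u_l\|\le1,\qquad V_lh_{l-1}=S_{l-1}\Sigma_lu_l,\qquad\|z_l-S_{l-1}U_lu_l\|\le\rho S_{l-1}.\tag{11}$$

**Step 3: one hidden layer.** We claim that for each $l<L$ there is a vector $z'_l$, with activations $h'_l$, such that

$$\|z'_l-S_{l-1}U'_lu_l\|\le C\rho S_{l-1},\qquad\|h'_l\|\ge S_l/6,\qquad\|V'_{l+1}h'_l-V_{l+1}h_l\|\le C\rho S_l.\tag{12}$$

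Take $S=S_{l-1}$ and $H=S_l$. Put

$$\zeta_k:=\frac{z_{l,k}}{\rho S},\qquad y_k:=y_k(\zeta_k)=\frac{h_{l,k}}H,\qquad s_k:=\frac{\langle a_k,u_l\rangle}\rho,\qquad s'_k:=\frac{\langle a'_k,u_l\rangle}\rho.$$

Then $\zeta_k\in O_k$, $\sum_k(\zeta_k-s_k)^2\le1$, and $1/4<\sum_ky_k^2\le1$. We will choose numbers $\zeta'_k$ and set $z'_{l,k}:=\rho S\zeta'_k$ and $y'_k:=y_k(\zeta'_k)$.

For heavy $k$, take $\zeta'_k=\zeta_k$. By record 3, these neurons contribute at most $2\rho S$ to the first norm in (12) and at most $\rho H$ to the third. In the rest of this step, sums run over the light neurons.

Moving $(s,t)$ by a vector $\delta$ changes the bracket in (10) by at most

$$y_k(\zeta)^2+\tfrac12(\zeta-s)^2+3\|\delta\|^2$$

in absolute value. For $\|e\|\le1$, put $t_k:=\langle b_k,e\rangle/\rho$ and $t'_k:=\langle b'_k,e\rangle/\rho$. Apply Lemma D.2 in the directions $(u_l,0)$ and $(0,e)$, and multiply by $6/\rho^2$. Together with the last bound, this gives

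$$\sum_k\Big[t_ky_k+(\mu-1)y_k^2-\tfrac32(\zeta_k-s_k)^2\Big]\le\sum_k\sup_{\zeta\in O_k}\Big[t'_ky_k(\zeta)+(\mu+1)y_k(\zeta)^2-\tfrac12(\zeta-s'_k)^2\Big]+1.$$

For a real $\lambda\in[-96,96]$, choose $\mu=\lfloor\lambda\rfloor-1$. Then $\mu+1\le\lambda$ and $\mu-1\ge\lambda-3$, so

$$\sum_k\big[t_ky_k+\lambda y_k^2\big]-\sum_k\sup_{\zeta\in O_k}\Big[t'_ky_k(\zeta)+\lambda y_k(\zeta)^2-\tfrac12(\zeta-s'_k)^2\Big]\le5.5.\tag{13}$$

Now let $\zeta'$ be random, with finite support in $\prod_kO_k$, and consider

$$\frac1\rho\Big\|\sum_kb_ky_k-\mathbb E\sum_kb'_ky'_k\Big\|+96\,\Big|\sum_ky_k^2-\mathbb E\sum_ky_k'^2\Big|+\frac12\,\mathbb E\sum_k(\zeta'_k-s'_k)^2.\tag{14}$$

This is a maximum over the compact convex set $\{\|e\|\le1,\ |\lambda|\le96\}$. The function being maximized is affine in $(e,\lambda)$ and affine in the three expectations, which range over a convex set. By the minimax theorem (Sion, 1958) and (13), some law of $\zeta'$ makes (14) at most $6$. Only the marginals enter (14), so we may take the $\zeta'_k$ independent.

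Put $Z:=\sum_ky_k'^2$. Then $\mathbb EZ\le17/16$ and $\mathbb E\sum_k(\zeta'_k-s'_k)^2\le12$. The light neurons have $\|b'_k\|\le\rho$, so independence gives

$$\mathbb E\Big\|\sum_kb'_k(y'_k-\mathbb Ey'_k)\Big\|^2\le\tfrac{17}{16}\rho^2.$$

By Markov's inequality, the first and third bounds in (12) hold together with probability at least $0.99$, for a suitable $C$.

If the heavy neurons contribute at least $1/8$ to the sum of all $y_k^2$, the second bound in (12) always holds. Otherwise the light neurons contribute more than $1/8$, and (14) gives $\mathbb EZ\ge1/16$. Since $|y'_k|\le1$, we have $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$. The Paley–Zygmund inequality then gives

$$\mathrm{Prob}[Z\ge1/32]\ge1/68>0.01.$$

In both cases some realization satisfies all of (12).

**Step 4: joining the layers.** Put $h'_0:=x$ and $z'_L:=z_L$. By record 2, corresponding rows $a$ of $V_1$ and $a'$ of $V'_1$ satisfy

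$$|\langle a-a',x\rangle|\le\big(\rho\|a\|+\rho\|a'\|+2\rho/\sqrt r\big)\|x\|.$$

Hence the second and third bounds in (12) also hold for $l=0$. By record 1 and (11), the first bound also holds for $l=L$. For every $1\le l\le L$, therefore,

$$\begin{aligned}\|z'_l-W'_lh'_{l-1}\|&\le\|z'_l-S_{l-1}U'_lu_l\|+\|S_{l-1}\Sigma'_lu_l-V'_lh'_{l-1}\|+\rho\|h'_{l-1}\|\\&\le C\rho S_{l-1}+\rho\|h'_{l-1}\|\ \le\ C\rho\|h'_{l-1}\|.\end{aligned}$$

The constants do not accumulate, because Step 3 treats each layer separately. Choose the constant in $\rho$ so that $C\rho\le1/(\sqrt2\kappa)$. By (4), the output $z_L$ is produced by a network within distance $\gamma$ of $\theta'$. ☐

## B. Proof of Theorem 4.2

Let $\psi(a):=\ln(2-e^{-a})$ for $a\in[0,\infty]$. This function is nonnegative and increasing, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''\ge-2$. Hence $\psi(a)\ge a-a^p$ for finite $a$ and $p\in(1,2]$. Also,

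$$e^{\psi(a)-b}+e^{\psi(b)-a}=2-2(1-e^{-a})(1-e^{-b})\le2.\tag{15}$$

Draw an independent second sample $\xi'_1,\dots,\xi'_N$. Condition on the unordered pairs $\{\xi_j,\xi'_j\}$, and apply Theorem 4.1 to their inputs. For a class $\mathcal C$, put $\bar f(\xi):=\sup_{\theta\in\mathcal C}f(\theta,\xi)$. On the $2N$ examples,

$$f(\theta,\cdot)\le\bar f\le f_\gamma(\theta,\cdot)\qquad\text{for every }\theta\in\mathcal C.$$

Fix $\beta>0$. By (15), averaging over the order within each pair gives

$$\mathbb E\exp\sum_j\big[\psi(\beta\bar f(\xi'_j))-\beta\bar f(\xi_j)\big]\le1.$$

Summing over the classes yields

$$\mathbb E\exp\sup_{\theta\in\mathcal X}\sum_j\big[\psi(\beta f(\theta,\xi'_j))-\beta f_\gamma(\theta,\xi_j)\big]\le e^\Gamma.$$

Apply Jensen's inequality to the second sample, and then Markov's inequality. With probability at least $1-\alpha$,

$$\mathbb E\,\psi(\beta f(\theta,\xi))\le\beta D_N(\theta)+\Delta\qquad\text{for all }\theta\in\mathcal X.\tag{16}$$

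For (i), inequality (16) gives $F(\theta)\le D_N(\theta)+\beta^{p-1}\sigma^p+\Delta/\beta$. Take $\beta=\Delta^{1/p}/\sigma$.

For (ii), apply (16) to the cost $\mathbf 1\{f>0\}$ with $\beta=1/2$, and use $\psi(1/2)\ge1/4$.

For (iii), part (ii) and Hölder's inequality give $F(\theta)\le(\sigma+F(\theta))(4\Delta)^{1-1/p}$. Rearranging gives the claim. ☐

## C. Proof of Theorem 4.4

We build a sequence of modules, each of which stores about $\kappa^4$ bits. A perturbation can destroy any given module, but only a small fraction of all of them. A narrow protected circuit carries the query past the modules and corrects their answers.

**Step 1: parameters.** Let $b$ be the power of two in $[\sqrt{\log\kappa},2\sqrt{\log\kappa})$. Step 6 chooses integers $r\ge r'\ge0$, with $r$ large and $b^r\le\kappa^2$. Put

$$n:=b^r,\qquad\eta:=20^{-r},\qquad K:=4/\eta.$$

Every layer, including the input, will have at most $m=n2^{O(b)}$ coordinates, all in $[-1,1]$. Define

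$$\gamma^2:=\eta^2n(b/20)^{r'}/m.$$

By (4), a perturbation of norm at most $\gamma$ adds errors $\delta$ to the pre-activations. Summed over the whole network, they satisfy

$$\sum\delta^2\le m\gamma^2=\eta^2n(b/20)^{r'}\le\eta^2n^2.\tag{17}$$

Call a neuron *hit* if its error has $|\delta|>1$.

**Step 2: wires and gates.** A *plain wire* is one neuron. A *bundle* is a group of $n$ neurons, and its value is their average output. A wire *holds* $s\in\{\pm1\}$ if its value is within $2\eta$ of $s$.

Each wire has a *drive*, which is a linear function of the previous layer. A plain wire has pre-activation $K$ times its drive. Each neuron of a bundle has pre-activation $K\sqrt n$ times its drive.

Suppose that the drive has sign $s$ and absolute value at least $1/2$. A plain wire then holds $s$ unless it is hit. A bundle always holds $s$: by (17), at most $\eta^2n$ of its neurons have $|\delta|>\sqrt n$, and the others have outputs within $\eta$ of $s$.

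One bundle, with value $o$, holds $+1$ in every layer. Read $+1$ as true. For wire values $a$ and $a'$, possibly negated, use the drives

- $a$ for copying,
- $a+a'-o$ for AND,
- $a+a'+o$ for OR.

These drives have the correct sign and absolute value at least $1/2$ whenever their inputs hold values. The same is true when one input of an AND holds $-1$, or one input of an OR holds $+1$, whatever the other input does.

Gates whose outputs are bundles read only bundles. Every weight row of a gate therefore has norm at most $3K$. Copy gates keep all circuits layered.

**Step 3: a decoder.** By the Gilbert–Varshamov bound, for large $b$ there is a binary linear code of length $b$, dimension $b/2$ and distance greater than $b/10$. We write its symbols as $\pm1$, and order the coordinates so that the first $b/2$ are free.

The decoder has $b$ data wires and $b/2$ control bundles. Exactly one control holds $+1$, say the one with index $i$, and the others hold $-1$.

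The decoder is an OR of terms. There is one term for each index $i'\le b/2$, each codeword $q$ with $q_{i'}=+1$, and each set $J$ of $b-\lfloor b/20\rfloor$ positions. The term is the AND of control $i'$ and of the literals "data wire $t$ equals $q_t$" for $t\in J$. Built from binary trees of gates, the decoder has depth $O(b)$ and size $2^{O(b)}$.

Suppose that all but at most $b/20$ data wires hold the symbols of a codeword $q^*$, and that no plain wire inside the decoder is hit. Every term with $i'\ne i$ or $q\ne q^*$ then contains a literal that holds $-1$. If $q^*_i=+1$, all literals of some term hold $+1$. If $q^*_i=-1$, there is no term with $(i',q)=(i,q^*)$. In both cases the output holds $q^*_i$.

**Step 4: modules.** The inputs are indexed by

$$j\in\{0,1\}^{\log n},\qquad i=(i_1,\dots,i_{r+r'})\in\{1,\dots,b/2\}^{r+r'}.$$

An input consists of bundles for $o$, for the bits of $j$, and for the controls that select each $i_s$. These bundles are copied through the network. The number of inputs is $V=n(b/2)^{r+r'}$.

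Fix a labeling. For each $j$, extend the labels of the inputs $(j,i)$ to the product codeword

$$q_j:\{1,\dots,b\}^{r+r'}\to\{\pm1\}.$$

Its restriction to every axis-parallel line is a codeword of the code in Step 3.

For each $t\in\{1,\dots,b\}^{r'}$ we build a module whose intended output is $q_j(i_1,\dots,i_r,t)$. Different modules occupy disjoint sets of layers. Suppose that at most $\eta^2n$ neurons of the module are hit. Call a wire *bad* if it does not hold its intended value.

(a) For each $\omega\in\{0,1\}^{\log n}$, a separate plain circuit of constant width and depth $O(\log n)$ computes $\chi_j(\omega):=(-1)^{\langle\omega,j\rangle}$. Each hit spoils at most one of these circuits. Their output vector $h$ therefore satisfies $\|h-\chi_j\|^2\le8\eta^2n$.

(b) Let $T$ be the $n\times n$ matrix with entries $q_j(y,t)$, with rows $y\in\{1,\dots,b\}^r$ and columns $j$. Write $T$ as the entrywise product of sign matrices $T_1$ and $T_2$ with $\|T_1\|_{\rm op},\|T_2\|_{\rm op}\le C\sqrt n$. This is possible because a uniformly random $T_1$ makes both factors uniformly random, and each then satisfies the bound with probability above $1/2$ (Vershynin, 2018, Theorem 4.4.5).

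Let $\mathsf H$ be the Hadamard matrix with columns $\chi_j$. Use the entries of $T_1\mathsf H^\top h/n$ and $T_2\mathsf H^\top h/n$ as drives of plain wires. The matrices $T_1\mathsf H^\top/n$ and $T_2\mathsf H^\top/n$ have unit rows and operator norm at most $C$. They map $\chi_j$ to the $j$th columns of $T_1$ and $T_2$.

Thus at most $C\eta^2n$ of these drives are in error by more than $1/2$. Multiply the two results entrywise, using a constant number of gates for each $y$. We obtain $n$ wires intended to hold $q_j(y,t)$, of which at most $C\eta^2n$ are bad.

(c) Run $r$ rounds of decoding. In round $s$, each position $y$ has its own plain decoder. It reads the line through $y$ in direction $s$ and uses control $i_s$. Its intended output is $q_j(i_1,\dots,i_s,y_{s+1},\dots,y_r,t)$.

The output is bad only if the decoder is hit or its line has more than $b/20$ bad wires. So each round multiplies the number of bad wires by at most $20$, and adds at most the number of hits in that round. After $r$ rounds, at most $C20^r\eta^2n\le n/10$ wires are bad.

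(d) The average of these $n$ wires is the drive of a bundle. It has the correct sign and absolute value at least $1/2$, so the bundle holds $q_j(i_1,\dots,i_r,t)$.

The weight rows in (b) and (d) have norm $K$.

**Step 5: combining the modules.** By (17), fewer than $(b/20)^{r'}$ modules contain more than $\eta^2n$ hits. Hence fewer than $(b/20)^{r'}$ module outputs are bad.

Make the module outputs the leaves of a $b$-ary tree of height $r'$. A node at height $s$ is a decoder made of bundles, with control $i_{r+s}$. Its intended value is $q_j(i_1,\dots,i_{r+s},t_{s+1},\dots,t_{r'})$.

A node is bad only if more than $b/20$ of its children are bad. A bad root would therefore require at least $(b/20)^{r'}$ bad leaves. So the root holds the label $q_j(i)$.

Evaluate the tree depth first. At most $r'b+1$ intermediate bundles are stored at any time, and each module is followed by at most $r'$ decoders. The network then has depth at most $Db^{r'}$ with $D=O(\log n+rb)$. Since $r\le\log n\le2b^2$, its width is $m=n2^{O(b)}$.

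Copy the root through any remaining hidden layers, and output the sum of its neurons. This sum has the correct sign and absolute value at least $(1-2\eta)n$. By (17), its error is at most $\eta n$. Every perturbation of norm at most $\gamma$ therefore classifies every input correctly.

**Step 6: counting.** The weights satisfy $\|\theta\|^2\le9K^2mL$. Hence

$$\|\theta\|^2/\gamma^2\le n\,(L/b^{r'})\,2^{O(r+b)}.\tag{18}$$

Let $r$ be the largest integer with $b^r\le\kappa^{2-C_1/\log\log\kappa}$, where $C_1$ is a constant. Then $2^{O(r+b)}=\kappa^{O(1/\log\log\kappa)}$, with an implied constant that does not depend on $C_1$. Also $D=O(\log^{3/2}\kappa)$, which is less than $L-1$.

Let $r'$ be the largest integer with $Db^{r'}\le L-1$. Then $L/b^{r'}\le2Db$. Moreover $r'\le r$, because $L\le\kappa^{2-\epsilon}\le n$ for large $\kappa$.

For a sufficiently large $C_1$, we have $m\le\kappa^2$, and the right side of (18) is at most $\kappa^2$. Finally,

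$$V=n^2b^{r'}2^{-r-r'}\ge L\kappa^{4-C/\log\log\kappa}.$$

This proves (i).

For (ii), we use the argument of Ehrenfeucht et al. (1989). Put $\pi:=\min\{1,(V-1)/(2N)\}$. Give one input probability $1-\pi$, and each of the others probability $\pi/(V-1)$. Choose the labeling uniformly at random; by (i), every resulting distribution is flat. Each of the other inputs is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. The expected error is at least $\pi/4$.

For (iii), draw the input uniformly and the label independently and uniformly. Then $F^*\ge1/2$. Label each sampled input as at its first occurrence. By (i), $\min_{\mathcal X}D_N$ is at most the fraction of repeated draws. The mean of this fraction is at most $N/V\le1/100$, and Markov's inequality finishes the proof. ☐

## D. Auxiliary Lemmas

The first lemma is a quantized form of the terminal embedding argument of Mahabadi et al. (2018) and Narayanan & Nelson (2019).

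**Lemma D.1.** *For $m\ge1$ and $\tau\in(0,1]$, there is a finite set $\mathcal N_\tau$ of vectors of norm at most $2$, with*

$$\ln|\mathcal N_\tau|\le C\tau^{-2}\ln(2m)\ln(2/\tau),$$

*and with the following property. For any $Y_1,\dots,Y_m$ in the unit ball of a Euclidean space, there are $c_1,\dots,c_m\in\mathcal N_\tau$ such that each $u$ in that ball has some $w\in\mathcal N_\tau$ with*

$$\max_k|\langle Y_k,u\rangle-\langle c_k,w\rangle|\le\tau.$$

*Proof.* Let $\mathcal K$ be the convex hull of the vectors $\pm Y_k$. Let $A$ be a standard Gaussian matrix with $n$ rows, and let $g$ be a standard Gaussian vector. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$\mathbb E\sup_{y\in\mathcal K}\big|\|Ay\|-\sqrt n\|y\|\big|\le C\,\mathbb E\sup_{y\in\mathcal K}|\langle g,y\rangle|.$$

The right side is at most $C\sqrt{\ln(2m)}$. So for $n=\lceil C\tau^{-2}\ln(2m)\rceil$, some matrix $G$ with $n$ rows satisfies $\big|\|Gy\|-\|y\|\big|\le\tau/2$ on $\mathcal K$. By the minimax theorem,

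$$\min_{\|w\|\le1}\max_{y\in\mathcal K}\big(\langle y,u\rangle-\langle Gy,w\rangle\big)=\max_{y\in\mathcal K}\big(\langle y,u\rangle-\|Gy\|\big)\le\tau/2.$$

Let $\mathcal N_\tau$ be a $(\tau/8)$-net of the ball of radius $2$ in $\mathbb R^n$. Round $GY_k$ and $w$ to this net. The rounding adds an error of at most $3\tau/8$. ☐

**Lemma D.2.** *Let $\varepsilon\in(0,1]$, and let $\mathcal G$ be a finite nonempty family of lists $(g_1,\dots,g_m)$ of arbitrary functions $\mathbb R^2\to\mathbb R$. Consider the configurations $X=(X_1,\dots,X_m)$ with $X_k\in\mathbb R^D$ and $\sum_k\|X_k\|^2\le1$. They can be classified by a record of length*

$$C(\varepsilon^{-4}+D\varepsilon^{-2})\ln^5(2/\varepsilon)\ln^2(2m|\mathcal G|)$$

*so that the following holds. If $X$ and $X'$ have the same record, then for every list in $\mathcal G$ and all $u_1,u_2$ in the unit ball,*

$$\sum_k\inf_\omega\big[g_k(\omega)+\|\omega-\omega_k\|^2\big]\le\sum_k\sup_\omega\big[g_k(\omega)-\|\omega-\omega'_k\|^2\big]+\varepsilon^2,\tag{19}$$

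*where $\omega_k:=(\langle X_k,u_1\rangle,\langle X_k,u_2\rangle)$ and $\omega'_k:=(\langle X'_k,u_1\rangle,\langle X'_k,u_2\rangle)$.*

*Proof.* Put $T:=\lceil\log(50/\varepsilon)\rceil$, $\tau_j:=2^{-j}$ and $\Lambda:=\ln(2m|\mathcal G|)$.

Let $p_k$ be the least power of two that is at least $\max\{\|X_k\|^2,1/m\}$. Then $\sum_kp_k\le4$. Put $Y_k:=X_k/\sqrt{p_k}$. Let $\pi$ give probability $p_k/4$ to index $k$, and the remaining probability to a dummy index whose vectors and increments are all zero.

For $1\le j\le T$, Lemma D.1 with $\tau=\tau_j$ gives codes $c^j_k$ for the vectors $Y_k$.

**Step 1: a multilevel estimate.** A *query* is a list of vectors $w^j_1,w^j_2\in\mathcal N_{\tau_j}$ for $1\le j\le T$. Given a query, define

$$\omega^0_k:=0,\qquad\omega^j_k:=\sqrt{p_k}\,\big(\langle c^j_k,w^j_1\rangle,\langle c^j_k,w^j_2\rangle\big).$$

Put $A^0_k:=g_k(0)$. For $j\ge1$, let $A^j_k$ be the number nearest to $g_k(\omega^j_k)$ among those within $288\,p_k\tau_j^2$ of $A^{j-1}_k$.

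Fix $u_1,u_2$, and put $e_{j,k}:=\|\omega^j_k-\omega_k\|$. Define

$$\mathrm{lo}_k:=\inf_\omega\big[g_k(\omega)+\|\omega-\omega_k\|^2\big],\qquad\mathrm{hi}_k:=\sup_\omega\big[g_k(\omega)-\|\omega-\omega_k\|^2\big].$$

We have $g_k(\omega^j_k)\le\mathrm{hi}_k+e_{j,k}^2$, and

$$A^j_k\le\max\big\{g_k(\omega^j_k),\ A^{j-1}_k-72p_k\tau_{j-1}^2\big\}.$$

Induction on $j$, and the symmetric argument from below, give

$$\mathrm{lo}_k-\mathrm{err}_k\le A^T_k\le\mathrm{hi}_k+\mathrm{err}_k,\qquad\mathrm{err}_k:=e_{T,k}^2+\sum_{j<T}\big(e_{j,k}^2-72p_k\tau_j^2\big)_+.\tag{20}$$

The term $j=0$ vanishes, because $e_{0,k}^2\le2p_k$.

**Step 2: recording the increments.** The normalized increment $(A^j_k-A^{j-1}_k)/p_k$ has absolute value at most $288\tau_j^2$. It depends only on the list in $\mathcal G$, the first $j$ levels of the query, and the data $(k,p_k,c^1_k,\dots,c^j_k)$.

The list and the first $j$ levels of the query have at most $\exp(CT\Lambda\tau_j^{-2})$ possible values. By Hoeffding's inequality and a union bound, there is a sequence of

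$$s_j:=\lceil CT^3\Lambda\,\tau_j^2\varepsilon^{-4}\rceil$$

indices with the following property. For all lists and all queries, the average normalized increment along the sequence is within $\varepsilon^2/(32T)$ of its mean under $\pi$.

Record the data of these indices. Each index takes length $CT\Lambda\tau_j^{-2}$, so all levels together take length $CT^5\Lambda^2\varepsilon^{-4}$.

The starting values $g_k(0)$ do not depend on the configuration. So if $X$ and $X'$ agree in this record, then for every list and every query,

$$\Big|\sum_kA^T_k-\sum_kA'^{\,T}_k\Big|\le\varepsilon^2/4.\tag{21}$$

**Step 3: recording a check on queries.** Put $Z^j_k:=(Y_k,c^j_k)$, which has norm less than $3$. Let $s:=\lceil C\varepsilon^{-2}T^3\Lambda\rceil$. We claim that there is a sequence of $s$ indices such that, for all $0\le i<j\le T$ and all $\|y\|\le3$,

$$|\langle Z^j_k,y\rangle|\le\tau_i\text{ along the sequence}\quad\Longrightarrow\quad\pi\{k:|\langle Z^j_k,y\rangle|>3\tau_i\}\le\beta_i:=\frac{CT\Lambda}{\tau_i^2s}.\tag{22}$$

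By Lemma D.1, after rescaling, the vectors $(\langle Z^j_k,y\rangle)_k$ have a $\tau_i$-cover in the maximum norm with at most $\exp(CT\Lambda\tau_i^{-2})$ elements. For each element of the cover, consider the set of indices at which it exceeds $2\tau_i$ in absolute value. If this set has probability above $\beta_i$, then $s$ independent draws from $\pi$ miss it with probability at most $e^{-\beta_is}$. By a union bound, some sequence meets all such sets, for all $i$ and $j$.

Suppose the conclusion of (22) fails for some $y$. The set belonging to its approximating element then has probability above $\beta_i$, so the sequence meets it. At that index, $|\langle Z^j_k,y\rangle|>\tau_i$. This proves (22).

For each index of this sequence, record $Y_k$ to accuracy $\tau_T$, together with $c^1_k,\dots,c^T_k$. This takes length $Cs(DT+T\Lambda\varepsilon^{-2})$, which is within the stated bound.

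**Step 4: comparison.** Let $X$ and $X'$ have the same record. Choose the query that Lemma D.1 provides for $X$ and the directions $u_1,u_2$. For $X$ we then have $e_{j,k}^2\le2p_k\tau_j^2$ for all $j$. Hence

$$\sum_k\mathrm{err}_k\le8\tau_T^2.$$

Use the same query for $X'$. For $a\in\{1,2\}$ and $1\le j\le T$, put

$$d_k:=\langle Y'_k,u_a\rangle-\langle c'^{\,j}_k,w^j_a\rangle=\langle Z'^{\,j}_k,(u_a,-w^j_a)\rangle.$$

Always $|d_k|\le5$. Along the sequence that Step 3 recorded for $X'$, agreement of the records gives $|d_k|\le\tau_j+\tau_T\le\tau_{j-1}$. So (22), for $X'$, applies to every $i<j$. Splitting into the ranges $3\tau_i<|d_k|\le6\tau_i$ gives

$$\sum_kp'_kd_k^2\,\mathbf 1\{|d_k|>6\tau_j\}\le4\sum_{i<j}36\tau_i^2\beta_i\le CT^2\Lambda/s.$$

The quantity $e_{j,k}'^{\,2}/p'_k$ is the sum of $d_k^2$ over the two values of $a$. Summing over $a$ and $j$, and taking the constant in $s$ large enough, we obtain

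$$\sum_k\mathrm{err}'_k\le288\tau_T^2+CT^3\Lambda/s\le288\tau_T^2+\varepsilon^2/4.$$

Finally, (20) and (21) give

$$\sum_k\mathrm{lo}_k\le\sum_k\mathrm{hi}'_k+296\tau_T^2+\varepsilon^2/2.$$

Since $\tau_T\le\varepsilon/50$, this proves (19). ☐
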